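# A Short Proof for Best-First Beam Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-first beam search explores hypotheses by score rather than by length. Meister, Vieira and Cotterell (2020) showed that it nevertheless returns the same hypotheses as beam search whenever the scoring function is monotonic. In this work, we give a simpler proof. The queue pops hypotheses in one global order, so the first $k$ that it pops at each length are the beam at that length. Pruning and early stopping then take one paragraph each. The proof allows tied scores and shows that the two algorithms agree on the ranking of their outputs as well as on the set.

## 1 Introduction

Beam search is a standard way to decode sequence models in NLP. It advances $k$ hypotheses in lockstep and pays a model evaluation for each, including those that will soon fall off the beam. Meister et al. (2020) avoid much of this cost with best-first beam search, which always advances the highest-scoring hypothesis and admits at most $k$ of each length. Their main result (their Theorem 4.5) is that, for monotonic scores, the output does not change.

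Their proof compares the two algorithms while the best-first beams are only partly filled. An induction with three cases orders the hypotheses of each length. A second induction, with two cases, shows that beam search also visits them. An argument by contradiction, with two more cases, gives equality of the outputs.

We instead let the queue run until it is empty. No beam is then partly filled, and the hypotheses admitted at each length satisfy the recurrence that *defines* beam search. One induction with no cases (Lemma 4.1) takes the place of all three arguments. Pruning skips some steps of this run, and early stopping cuts it short. We use no outside results.

## 2 Sequence Transduction

**Notation.** Fix an input $\mathbf x$, a finite vocabulary $\mathcal V$ containing EOS, a beam size $k\ge1$ and a maximum length $n\ge 1$. Hypotheses form a finite tree whose root, BOS, has length $0$. A hypothesis is *complete* if it ends in EOS. A hypothesis $\mathbf y$ of length $|\mathbf y|<n$ has the following children:

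- If $\mathbf y$ is incomplete, its children are $\mathbf y\circ v$ for $v\in\mathcal V$.
- If $\mathbf y$ is complete, its only child is the *padded* copy $\mathbf y\circ\mathrm{EOS}$.

Padding, which we take from Meister et al., records that a complete hypothesis keeps competing for its place on the beam. We write $\bar{\mathbf y}$ for $\mathbf y$ without its padding. A hypothesis is *final* if it is unpadded and is either complete or of length $n$.

**Scoring.** We abbreviate $\mathrm{score}(\mathbf x,\mathbf y)$ to $s(\mathbf y)$. Padding does not change the score.

**Definition 2.1.** *Monotonicity.* The score is monotonic if no child has a higher score than its parent.

We assume monotonicity throughout. Log-probability is the usual example.

**Ordering.** The two algorithms must resolve ties in the same way, even for $k=1$. Fix any numbering $\tau$ of the hypotheses by distinct integers. Let $\prec$ be the strict total order that sorts hypotheses lexicographically by the key

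$$\bigl(-s(\mathbf y),\ |\bar{\mathbf y}|,\ \tau(\bar{\mathbf y}),\ |\mathbf y|\bigr).\tag{1}$$

Thus higher scores come first, and ties go to the hypothesis that is shorter without its padding. This order has two properties:

- **(P1)** Every hypothesis precedes its children.
- **(P2)** Nothing lies strictly between a complete hypothesis and its child.

Indeed, passing to an unpadded child does not decrease the first coordinate and increases the second. Passing to a padded child only adds $1$ to the last coordinate. We use monotonicity only through (P1). Ties by padded length are treated in §4.1.

**Beam search.** Alg. 1 is standard beam search. We call its output $\mathcal H_{\mathrm{BS}}$. The first entry of this list is the *$k$-optimal* hypothesis.

**Algorithm 1** Standard beam search

```
1  B_0 ← {BOS}
2  for t = 1, ..., n:
3      B_t ← the first k, under ≺, of the children of members of B_{t-1}
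             (all of them, if there are fewer than k)
4  return the members of B_n in order, with padding removed
```

## 3 Best-First Beam Search

Alg. 2 is best-first beam search. We say that a hypothesis is *popped* on line 3 and *accepted* on line 5. A length $t$ is *full* once $\mathrm{POPS}[t]=k$. We call the list of reported hypotheses $\mathcal H_{\mathrm A}$.

**Algorithm 2** Best-first beam search

```
1  Q ← {BOS};  POPS[t] ← 0 for all t
2  while Q is not empty:
3      remove from Q its first element y under ≺
4      if POPS[|y|] = k: continue
5      POPS[|y|] ← POPS[|y|] + 1
6      if y is final: report y
7      push the children of y onto Q
8      if POPS[|y|] = k: delete from Q all hypotheses of length ≤ |y|
```

**Pruning.** Line 8 is the pruning rule of Meister et al. (their §3.2 and Theorem 4.4). It also clears the entries of length exactly $|\mathbf y|$, which line 4 would reject anyway. They give the rule in prose rather than in their pseudocode. We display it because early stopping is incorrect without it (§4.1).

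**Stopping criterion.** In practice one halts after the first report if only the top hypothesis is wanted, and after the $k$th report otherwise. Halting only truncates the run, so we analyze the run that continues until $Q$ is empty.

## 4 Algorithm Analysis

### 4.1 Correctness

We call Alg. 2 the *pruned run*, and Alg. 2 without line 8 the *basic run*. Both lemmas and Corollary 4.2.1 hold for any strict total order that satisfies (P1).

**Lemma 4.1.** *The basic run pops hypotheses in increasing order, and those that it accepts at length $t$ are exactly $B_t$.*

*Proof.* An iteration removes the first element of $Q$ and pushes only children of it, which come later by (P1). So the pops increase strictly. As the tree is finite, the run ends, having popped everything it pushed.

Now induct on $t$. At length $0$ the run accepts just BOS. If it accepts exactly $B_{t-1}$ at length $t-1$, then at length $t$ it pushes exactly the children of members of $B_{t-1}$. It pops them in order and accepts the first $k$, which is the definition of $B_t$. ∎

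**Lemma 4.2.** *The pruned run accepts everything it pops. Its pops are those of the basic run, in the same order, except that it skips $\mathbf y$ if some length $\ge|\mathbf y|$ is already full in the basic run.*

*Proof.* Let $m$ be the greatest length that is currently full in the basic run, or $-1$ if there is none. Run the two side by side, maintaining the following invariant, which holds initially: the pruned queue consists of the entries of the basic queue longer than $m$, and the counters agree at lengths above $m$.

Suppose the basic run pops $\mathbf y$. If $|\mathbf y|\le m$, it pushes nothing longer than $m$, because length $m$ is full. Neither $m$ nor any counter above $m$ changes, so we let the pruned run wait. If $|\mathbf y|>m$, then $\mathbf y$ is first in both queues, and both runs accept it and push its children. Should this fill length $|\mathbf y|$, then $m$ rises to $|\mathbf y|$ and line 8 restores the invariant. When the basic queue is empty, so is the pruned one. ∎

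**Corollary 4.2.1.** *Best-first beam search accepts only members of the beams $B_0,\dots,B_n$. At length $n$ it accepts all of $B_n$, in order.*

*Proof.* Combine the lemmas. A hypothesis of length $n$ is skipped only if length $n$ is full, in which case the basic run rejects it too. ∎

**Theorem 4.3.** *For every monotonic scoring function, $\mathcal H_{\mathrm A}=\mathcal H_{\mathrm{BS}}$ as ordered lists.*

*Proof.* Suppose the pruned run accepts a complete hypothesis of length less than $n$. Its child survives line 8, being longer, and is first in $Q$ by (P2). By Lemma 4.2 that child is accepted next. So each reported hypothesis is padded to length $n$ and accepted there before anything else is popped.

Conversely, if $\mathbf z$ is accepted at length $n$, then its prefix $\bar{\mathbf z}$ is final and was accepted, so it was reported. The reports are therefore the hypotheses accepted at length $n$, in order and without padding. By Corollary 4.2.1, this list is $\mathcal H_{\mathrm{BS}}$. ∎

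In particular, halting at the first report gives the $k$-optimal hypothesis, and halting at the $k$th gives all $k$ outputs of beam search. The theorem does not require $B_n$ to consist of $k$ complete hypotheses. If hypotheses cut off by the length limit are unwanted, one can omit them from both lists.

**A Note on Ties.** The comparator in Table 1 of Meister et al. counts padding toward length. Once its remaining ties are fixed, it sorts by the key

$$\bigl(-s(\mathbf y),\ |\mathbf y|,\ \tau(\mathbf y)\bigr).\tag{2}$$

If distinct unpadded hypotheses have distinct scores, (1) and (2) define the same order, and Theorem 4.3 applies as it stands. With ties, our proof still gives both guarantees for (2).

- *The top hypothesis.* Nothing is padded until a complete hypothesis is popped, so the runs under (1) and (2) coincide up to and including that pop. The first complete hypothesis popped under (2) is therefore the first complete entry of $\mathcal H_{\mathrm{BS}}$.
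- *The full set.* Order (2) satisfies (P1). By Corollary 4.2.1, the two algorithms under (2) return the same list, provided a hypothesis is counted as an output when it is accepted at length $n$.

**A Note on Early Stopping.** One example shows that neither line 8 nor the last proviso can be dropped. Let $\mathcal V=\{a,b,e\}$ with $e=\mathrm{EOS}$, and let $n=4$. Give the root score $0$, and score the remaining unpadded hypotheses as follows, with BOS omitted. These scores are monotonic.

| $a$ | $aa$ | $aaa$ | $aab$ | $e$ | $ae$ | $aaae$ | $aabe$ | all others |
|---|---|---|---|---|---|---|---|---|
| $-1$ | $-2$ | $-3$ | $-4$ | $-5$ | $-5$ | $-6$ | $-7$ | $-8$ |

For $k=2$, we have $B_3=\{aaa,aab\}$, and beam search returns $aaae$ and $aabe$. Without line 8, the best-first run accepts BOS, $a$, $aa$, $aaa$, $aab$ and then $e$. Stopping there would return a hypothesis that has fallen off the beam.

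For $k=3$, the pruned run under (2) accepts both $e$ and $ae$. But $B_3$ contains $aaa$ and $aab$, so it has room for only one of $eee$ and $aee$, however ties are resolved. Under (2), then, being popped does not guarantee a tied complete hypothesis a place in the output. Under (1), it does.

### 4.2 Runtime

The main cost of decoding a neural model is scoring the children of accepted hypotheses. The two lemmas identify these hypotheses exactly.

**Corollary 4.4.** *Run until $Q$ is empty, best-first beam search accepts $\mathbf y$ if and only if $\mathbf y\in B_{|\mathbf y|}$ and no beam $B_t$ with $t>|\mathbf y|$ consists of $k$ hypotheses that all precede $\mathbf y$.*

*Proof.* Only beam members are accepted, so let $\mathbf y\in B_{|\mathbf y|}$. By Lemma 4.1, when the basic run pops $\mathbf y$, it has accepted exactly the beam members that precede $\mathbf y$. So length $t$ is full just when $B_t$ consists of $k$ such members, which cannot happen for $t=|\mathbf y|$. Now apply Lemma 4.2. ∎

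In particular, best-first beam search never scores a hypothesis that Alg. 1 does not score.

## 5 Related Work

Our work is closest to that of Meister et al. (2020). The algorithm, the pruning rule and the equivalence theorem are theirs, and theirs is the only earlier proof of the theorem that we know. Their Lemma 4.1 states that pops are sorted within each length. Their Lemma 4.3 is the first sentence of our Corollary 4.2.1. Our contribution is the shorter route through the exhaustive run, together with the explicit treatment of ties and stopping.

That a best-first queue pops in globally sorted order is classical. It underlies the algorithm of Dijkstra (1959) and the analysis of A\* with consistent heuristics (Hart et al., 1968). Combining it with a counter is also familiar from the folklore method for finding $k$ shortest walks, which expands each vertex at most $k$ times. Lemons et al. (2022) justify a pruning rule for a different variant of beam search by comparing runs with and without it, as we do in Lemma 4.2.

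Huang et al. (2017) use monotonicity to stop ordinary beam search early. Their target is the best complete hypothesis that ever appears on a beam, which may differ from the best one on the last beam. Kasai et al. (2022) compare such conventions for complete hypotheses. The theorem proved here concerns the one they call vanilla beam search.

## 6 Conclusion

We give a short proof that best-first beam search and beam search return the same hypotheses under monotonic scoring. Since parents precede their children, the queue pops in sorted order, and a counter at each length then performs the top-$k$ selection of beam search. The same argument gives the ranking of the outputs and the exact set of hypotheses that the algorithm accepts.
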